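# Takenaka–Malmquist estimators are minimax up to constants on shift-stable classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a subset of the Hardy space $H^2$ shift-stable if it is closed under scalar contractions and under passage to the reduced remainders of Takenaka–Malmquist (TM) expansions. Sobolev, Besov, Gevrey and analytic balls, in suitable norms, are examples. We prove that on every shift-stable class a TM space of dimension $2n$ attains the Kolmogorov $n$-width up to an absolute constant. This extends the Adamyan–Arov–Krein theorem, up to constants, to seminorms that are not Hilbertian. For worst-case squared $L^2$ risk on such a class, we show that the TM estimator with suitable fixed poles is within a constant of the best linear estimator. With poles chosen from the data, it is within a constant of the best of all estimators. In Gaussian white noise the constants are absolute. In density estimation the class must be bounded in $H^\infty$, and the constants depend only on that bound.

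**Keywords:** TM estimator; Hardy space; backward shift; Kolmogorov width; minimax risk

## 1. Introduction

Many methods are available for estimating a probability density. M. Rosenblatt [1] and E. Parzen [2] developed kernel estimators. D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard [3] showed that wavelet thresholding can outperform every linear method. Q. Chen, T. Qian, Y. Li, W. Mai and X. Zhang [4] proposed a series estimator built on the Takenaka–Malmquist (TM) systems, whose poles are free parameters. They proved a risk bound $O(N^{-1/2})$ for smooth densities and prescribed poles, and suggested choosing the poles as in adaptive Fourier decomposition [5]. In their simulations the method often matched or beat wavelet, local linear and spline estimators.

In this paper, we ask whether any other method can be essentially better than the TM method. We call a class *shift-stable* if it is closed under scalar contractions and under the recursion that generates TM coefficients. It need not be convex or rotation invariant. We consider worst-case squared $L^2$ risk in Gaussian white noise, and in density estimation when the class is bounded in $H^\infty$. On every such class and at every sample size, the following hold.

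1. With suitable fixed poles, the TM estimator is within a constant of every linear estimator. This includes kernel, spline and series estimators whose tuning is not random, even if it varies in space (Theorem 3.1).
2. With poles chosen from the data, the TM estimator is within a constant of every estimator, with no logarithmic loss. The competing estimator is used as a pilot in choosing the poles (Theorems 3.3 and 3.4).

The constants are absolute in white noise and depend only on the $H^\infty$ bound for densities. In white noise, fixed poles even attain the exact asymptotic minimax constant on bounded convex shift-stable classes with positive, rapidly decreasing widths (Theorem 3.2). For densities, one rule that knows only the $H^\infty$ bound serves all classes at once, at an unavoidable logarithmic cost (Theorem 3.5). We make no claim about computing time.

The main step is a theorem on approximation. For every shift-stable class $\mathcal F$ and every $n$, there is a TM space $K_B$ of dimension at most $2n$ with
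$$\sup_{f\in\mathcal F}\operatorname{dist}(f,K_B)\le C\inf_{\dim V\le n}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,V),\tag{1.1}$$
where $C$ is absolute.

Special cases of (1.1) are classical and hold without loss. For ellipsoids it is a form of the theorem of V. Adamyan, D. Arov and M. Krein [8]; see S. Treil and A. Volberg [9]. Following S. Fisher and C. Micchelli [10], S. Fisher and M. Stessin [11] treated the dual problem for the ball of $H^2$ in $L^u(\mu)$ when $u\le2$. For $2<u<\infty$ they needed $\mu$ to have small support. L. Baratchart and F. Seyfert [12] identified the best rational approximation error of one function with an approximation number of its Hankel operator; see also [13]. Their result gives (1.1) if the poles may depend on $f$. The difficulty is to find one set of poles for the whole class.

Our statistical viewpoint comes from D. Donoho, R. Liu and B. MacGibbon [6] and D. Donoho [7], who proved that a single basis is near-optimal on classes closed under shrinking its coefficients. Our lower bound for arbitrary estimators joins the topological argument of [10, 12] to the use of random projections by A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk [14].

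Section 2 proves the approximation theorems, and Section 3 applies them to estimation. Section 4 gives examples. The Appendix transfers the results to the upper half plane.

## 2. Takenaka–Malmquist systems and optimal approximation

Integrals over the unit circle $\mathbb T=\partial\mathbb D$ are taken against normalized Lebesgue measure, and $\|\cdot\|$ is the $L^2$ norm. The letters $c,C$ denote positive absolute constants. For $a_1,a_2,\ldots\in\mathbb D$, the TM system is
$$e_k(z)=\frac{\sqrt{1-|a_k|^2}}{1-\bar a_kz}\prod_{j<k}\tau_{a_j}(z),\qquad \tau_a(z)=\frac{z-a}{1-\bar az}.$$
If $B=\tau_{a_1}\cdots\tau_{a_n}$, then $e_1,\dots,e_n$ is an orthonormal basis of $K_B=H^2\ominus BH^2$. Let $P_B$ be the orthogonal projection onto $K_B$. Let $\mathcal B_n$ be the set of Blaschke products of degree at most $n$, with unimodular constant factors allowed.

For $\varphi\in H^\infty$, let $T_\varphi$ be multiplication by $\varphi$ on $H^2$, let $T_{\bar\varphi}$ be its adjoint, and put $S=T_z$. The operators $T_{\bar\varphi}$ commute, $T_{\bar\varphi}T_{\bar\psi}=T_{\overline{\varphi\psi}}$, and
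$$f-P_Bf=B\,T_{\bar B}f.\tag{2.1}$$
Thus $T_{\bar B}f$ is the reduced remainder of the TM expansion, and its norm is $\operatorname{dist}(f,K_B)$.

The *orbit* of $f\in H^2$ is
$$\mathcal O(f)=\{\zeta\,T_{\bar B}f:\ |\zeta|\le1,\ B\text{ a finite Blaschke product}\}.$$
A nonempty set $\mathcal F\subset H^2$ is **shift-stable** if $\mathcal O(f)\subset\mathcal F$ for all $f\in\mathcal F$. We compare the quantities
$$R_n(f)=\inf_{B\in\mathcal B_n}\|T_{\bar B}f\|,\qquad E_n(\mathcal F)=\inf_{B\in\mathcal B_n}\sup_{f\in\mathcal F}\|T_{\bar B}f\|,\qquad d_n(\mathcal F)=\inf_{\dim V\le n}\sup_{f\in\mathcal F}\operatorname{dist}(f,V),$$
where $V$ runs over complex subspaces of $H^2$.

We use two known results. The first is J. Bourgain's theorem [15] that operators from the disk algebra $A(\mathbb D)$ to a Hilbert space are 2-summing.

**Proposition 2.1**
There is an absolute constant $\kappa\ge1$ such that every bounded linear operator $U$ from $A(\mathbb D)$ to a Hilbert space satisfies
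$$\sum_i\|U\varphi_i\|^2\le\kappa^2\|U\|^2\Big\|\sum_i|\varphi_i|^2\Big\|_\infty$$
for all finite families $(\varphi_i)$ in $A(\mathbb D)$.

The second is a form of the Adamyan–Arov–Krein theorem.

**Proposition 2.2**
Let $Z\ge0$ be a finite rank operator on $H^2$ with $S^*ZS\le Z$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For each $m\ge0$ there is $B\in\mathcal B_m$ such that $\langle Zh,h\rangle\le\lambda_{m+1}\|h\|^2$ for all $h\in BH^2$.

*Proof*
Put $D=(Z-S^*ZS)^{1/2}$. Then $\Gamma h=(DS^kh)_{k\ge0}$ is a block Hankel operator with $\Gamma^*\Gamma=Z$. By the block version of the theorem [16, Chapter 4], there is a block Hankel operator $\Gamma'$ of rank at most $m$ with $\|\Gamma-\Gamma'\|^2=\lambda_{m+1}$. Its kernel is $S$-invariant and has codimension at most $m$, so it equals $BH^2$ for some $B\in\mathcal B_m$. □

The next lemma is the device of [10].

**Lemma 2.3**
There is an odd map $p\mapsto B_p$ from the sphere $\mathbb S^{2n+1}$ onto $\mathcal B_n$ such that $p\mapsto hB_p$ and $p\mapsto T_{\bar B_p}h$ are norm continuous for each $h\in H^2$. Consequently, the infima defining $R_n$ and $E_n$ are attained. Moreover, if $h\in H^2$ and $\dim V\le n$, then $hB\perp V$ for some $B\in\mathcal B_n$.

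*Proof*
Identify the sphere with the polynomials $p$ of degree at most $n$ and norm one. Let $O_p$ be the outer factor of $p$, with $O_p(0)>0$. It is a polynomial of degree at most $n$. The map $B_p=p/O_p$ is odd and onto $\mathcal B_n$.

If $p_k\to p$, every limit point of $O_{p_k}$ has modulus $|p|$ on $\mathbb T$ and, by Hurwitz's theorem, no zero in $\mathbb D$. It therefore equals $O_p$. Hence $B_{p_k}\to B_p$ almost everywhere on $\mathbb T$, and dominated convergence gives the continuity. The other assertions follow from compactness and the Borsuk–Ulam theorem. □

A *unit column* is a finite family $(\varphi_i)$ in $A(\mathbb D)$ with $\sum_i|\varphi_i|^2=1$ on $\mathbb T$. We construct unit columns that are orthogonal for a given weight, using the radial isotropic position of J. Forster [17].

**Lemma 2.4**
Let $w\in L^1(\mathbb T)$ be positive almost everywhere, and let $r\ge1$. There are a unit column $(\varphi_1,\dots,\varphi_r)$ and $J\in\mathcal B_{r-1}$ such that
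$$\int\varphi_i\bar\varphi_k\,w=\frac{\delta_{ik}}r\int w,\qquad J\bar\varphi_i\in H^\infty\qquad(1\le i,k\le r).$$

*Proof*
Assume $\int w=1$ and put $v(z)=(1,z,\dots,z^{r-1})^T$. We minimize $\Phi(A)=\int\log(v^*Av)\,w$ over positive definite matrices with $\det A=1$.

A nonzero polynomial has finitely many zeros. By compactness, there is $\eta\in(0,1)$ such that $\{|\xi^*v|<\eta\}$ has $w$-measure at most $1/(2r)$ for every unit vector $\xi$. Let $\lambda\ge1$ be the largest eigenvalue of $A$, with unit eigenvector $\xi$. Then $v^*Av\ge\lambda\eta^2$ outside this set, and $v^*Av\ge\lambda^{-(r-1)}$ on all of $\mathbb T$. Hence
$$\Phi(A)\ge\tfrac12\log\lambda+2\log\eta,$$
so a minimizer $A$ exists.

Put $u=A^{1/2}v=(p_1,\dots,p_r)^T$. Differentiating $\Phi(A^{1/2}e^{tH}A^{1/2})$ at $t=0$ gives $\int u^*Hu\,|u|^{-2}w=0$ for every Hermitian $H$ of trace zero. Thus $\int uu^*|u|^{-2}w=I/r$.

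By the Fejér–Riesz theorem, $|u|=|p|$ on $\mathbb T$ for a polynomial $p$ of degree less than $r$ without zeros in $\overline{\mathbb D}$. Take $\varphi_i=p_i/p$ and, on $\mathbb T$, $J=z^{r-1}\bar p/p$. Then $J\in\mathcal B_{r-1}$ and $J\bar\varphi_i=z^{r-1}\bar p_i/p\in H^\infty$. □

For the next two lemmas, fix a subspace $V\subset H^2$ of dimension $n\ge1$, and let $\Pi$ be the projection onto $V^\perp$. Operators act componentwise on finite tuples $F=(F_j)$ of $H^2$ functions, and $\|F\|^2=\sum_j\|F_j\|^2$. Consider the condition
$$\sum_i\|\Pi T_{\bar\varphi_i}F\|^2\le\kappa^2\quad\text{for every unit column }(\varphi_i).\tag{2.2}$$
If $F$ satisfies (2.2), so does $T_{\bar B}F$, because $(B\varphi_i)$ is again a unit column. The first lemma reduces the error by adding poles. The second removes surplus poles.

**Lemma 2.5**
If $F$ satisfies (2.2), there is $J\in\mathcal B_{2n-1}$ with $\|T_{\bar J}F\|^2\le\kappa^2+\frac12\|F\|^2$.

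*Proof*
Assume $F\ne0$, and apply Lemma 2.4 with $w=\sum_j|F_j|^2$ and $r=2n$. Since $J\bar\varphi_i\in H^\infty$, the positive operator $\sum_iT_{\varphi_i}T_{\bar\varphi_i}$ is the identity on $JH^2$. It therefore dominates $I-P_J$. If $v_1,\dots,v_n$ is an orthonormal basis of $V$, then
$$\|T_{\bar J}F\|^2\le\sum_i\|T_{\bar\varphi_i}F\|^2\le\kappa^2+\sum_{k=1}^n\sum_{i,j}|\langle F_j,\varphi_iv_k\rangle|^2 .$$
Now $\langle F_j,\varphi_iv_k\rangle$ is the inner product of $F_j\bar v_k/w$ with $\varphi_i$ in $L^2(w)$. Bessel's inequality gives
$$\sum_i|\langle F_j,\varphi_iv_k\rangle|^2\le\frac{\|F\|^2}{2n}\int\frac{|F_j|^2|v_k|^2}{w}.$$
The integrals sum to $n$ over $j$ and $k$. □

**Lemma 2.6**
Suppose that $F$ satisfies (2.2), $\Theta\in\mathcal B_r$ and $l\ge n$. There is $B\in\mathcal B_l$ with
$$\|T_{\bar B}F\|^2\le\|T_{\bar\Theta}F\|^2+\frac{\kappa^2r}{l-n+1}.$$

*Proof*
We may assume $\deg\Theta=r\ge1$. Let $e_1,\dots,e_r$ be a TM basis of $K_\Theta$. By the Fejér–Riesz theorem, $\sum_i|e_i|^2=|\psi|^2$ on $\mathbb T$ for a rational function $\psi$ that is invertible in $A(\mathbb D)$. Then $\|\psi\|^2=r$, and $\varphi_i=e_i/\psi$ is a unit column.

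By (2.2), the positive form
$$h\mapsto\sum_{i,j}|\langle\Pi T_{\bar\varphi_i}F_j,h\rangle|^2$$
has trace at most $\kappa^2$. Let $V'$ be spanned by $V$ and the first $l-n$ eigenvectors of this form. For $h\perp V'$ we have $\Pi h=h$, and therefore
$$\sum_{i,j}|\langle F_j,\varphi_ih\rangle|^2\le\frac{\kappa^2\|h\|^2}{l-n+1}.$$
Lemma 2.3 provides $B\in\mathcal B_l$ with $\psi B\perp V'$. For $h=\psi B$ we have $\varphi_ih=Be_i$, so the inequality becomes
$$\|P_\Theta T_{\bar B}F\|^2\le\frac{\kappa^2r}{l-n+1}.$$
Finally, $\|(I-P_\Theta)T_{\bar B}F\|=\|T_{\bar B}T_{\bar\Theta}F\|\le\|T_{\bar\Theta}F\|$. □

The last lemma replaces a random choice of poles by a deterministic one, for all functions at once.

**Lemma 2.7**
Let $B_1,\dots,B_s\in\mathcal B_l$, let $(\mu_\nu)$ be a probability vector, and let $m\ge l$. There is $B\in\mathcal B_m$ such that
$$\|T_{\bar B}f\|^2\le\frac{m+1}{m+1-l}\sum_\nu\mu_\nu\|T_{\bar B_\nu}f\|^2\qquad\text{for all }f\in H^2 .$$

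*Proof*
We may assume that the constant $1$ occurs among the $B_\nu$ with positive weight. Otherwise, add it with a weight tending to zero and pass to a limit by Lemma 2.3.

The operator $X=\sum_\nu\mu_\nu(I-P_{B_\nu})$ is then invertible, and $I-X$ is positive, of finite rank and of trace at most $l$. Also,
$$\langle Xf,f\rangle=\sum_\nu\mu_\nu\|T_{\bar B_\nu}f\|^2 .$$
The contraction $S^*$ commutes with each $T_{\bar B_\nu}$, so $\|X^{1/2}S^*X^{-1/2}\|\le1$. Taking adjoints gives $S^*X^{-1}S\le X^{-1}$. Since $S^*S=I$, Proposition 2.2 applies to $Z=X^{-1}-I$.

The $(m+1)$st eigenvalue of $I-X$ is at most $l/(m+1)$. We obtain $B\in\mathcal B_m$ with
$$\langle X^{-1}h,h\rangle\le\frac{m+1}{m+1-l}\|h\|^2,\qquad h\in BH^2 .$$
Take $h=f-P_Bf$ and use $\|h\|^4=|\langle f,h\rangle|^2\le\langle Xf,f\rangle\langle X^{-1}h,h\rangle$. □

These lemmas yield the main approximation theorem.

**Theorem 2.8**
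Let $V\subset H^2$ have dimension $n$, and let $m\ge n$. There is $B\in\mathcal B_m$ such that, for every $f\in H^2$,
$$\|f-P_Bf\|\le5\kappa\,\frac{m+1}{m-n+1}\,\sup_{g\in\mathcal O(f)}\operatorname{dist}(g,V).\tag{2.3}$$

*Proof*
The case $n=0$ is trivial. By homogeneity, it suffices to bound $\|T_{\bar B}f\|$ by $5\kappa(m+1)/(m-n+1)$ for those $f$ whose supremum in (2.3) is at most one. By the compactness in Lemma 2.3, it suffices to do this for finitely many such functions $f_1,\dots,f_s$.

We first verify (2.2). By Carathéodory's theorem, each $\varphi$ in the unit ball of $A(\mathbb D)$ is a locally uniform limit of finite Blaschke products $b_k$. Then $T_{\bar b_k}f_j\to T_{\bar\varphi}f_j$ weakly, so $\|\Pi T_{\bar\varphi}f_j\|\le1$. Apply Proposition 2.1 to the linear maps $\varphi\mapsto\overline{\Pi T_{\bar\varphi}f_j}$. It follows that $F=(\sqrt{\pi_j}f_j)_j$ satisfies (2.2) for every probability vector $\pi$.

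Put $l=\lfloor(m+n)/2\rfloor$, and let $B_0$ attain $\rho=\min_{B\in\mathcal B_l}\|T_{\bar B}F\|^2$. Apply Lemma 2.5 to $T_{\bar B_0}F$, and then Lemma 2.6 to $F$ with $\Theta=B_0J$. This gives
$$\rho\le\kappa^2+\frac\rho2+\kappa^2\frac{l+2n-1}{l-n+1}.$$
Hence, for every $\pi$,
$$\min_{B\in\mathcal B_l}\sum_j\pi_j\|T_{\bar B}f_j\|^2\le\alpha:=6\kappa^2\frac{l+1}{l-n+1}.\tag{2.4}$$

The vectors $(\|T_{\bar B}f_j\|^2)_j$, $B\in\mathcal B_l$, form a compact subset of $\mathbb R^s$. Its convex hull meets $(-\infty,\alpha]^s$, since a separating hyperplane would contradict (2.4). So there are finitely many $B_\nu\in\mathcal B_l$ and a probability vector $(\mu_\nu)$ with $\sum_\nu\mu_\nu\|T_{\bar B_\nu}f_j\|^2\le\alpha$ for all $j$.

Both $m+1-l$ and $l-n+1$ are at least $(m-n+1)/2$. Lemma 2.7 therefore gives $B\in\mathcal B_m$ with
$$\max_j\|T_{\bar B}f_j\|^2\le24\kappa^2\Big(\frac{m+1}{m-n+1}\Big)^2 .\qquad\square$$

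**Corollary 2.9**

1. If $\mathcal F$ is shift-stable and $m\ge n$, then
$$d_m(\mathcal F)\le E_m(\mathcal F)\le5\kappa\frac{m+1}{m-n+1}d_n(\mathcal F).$$
2. Each shift-stable $\mathcal F$ has a single TM system such that, for all $n\ge0$,
$$\sup_{f\in\mathcal F}\Big\|f-\sum_{k=1}^{8n}\langle f,e_k\rangle e_k\Big\|\le10\kappa\,d_n(\mathcal F).$$
3. Let $\mathcal N$ be a continuous seminorm on $H^2$ with $\mathcal N(bh)\le\mathcal N(h)$ for all $h$ and all finite Blaschke products $b$. If $\mathcal N(h)\le\delta\|h\|$ on a closed subspace of codimension $n$, then $\mathcal N(h)\le10\kappa\delta\|h\|$ on $BH^2$ for some $B\in\mathcal B_{2n}$.

*Proof*
Part 1 is immediate. For part 2, choose $B_j$ of degree $2^{j+1}$ with error at most $10\kappa d_{2^j}(\mathcal F)$, for $j\ge0$, and list their zeros consecutively. Adding poles never increases the error. If $2^{j-1}<n\le2^j$, then $B_0\cdots B_j$ has degree less than $8n$. The case $n=0$ is trivial.

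For part 3, the set $\mathcal F=\{f:|\langle f,h\rangle|\le\mathcal N(h)\text{ for all }h\}$ is shift-stable. By the Hahn–Banach theorem,
$$\sup_{f\in\mathcal F}\operatorname{dist}(f,V)=\sup\{\mathcal N(h):h\perp V,\ \|h\|\le1\}$$
for every finite-dimensional $V$. Apply part 1 with $m=2n$. □

Part 3 is Proposition 2.2, up to constants, without the Hilbertian hypothesis. It covers $\mathcal N(h)=\|h\|_{L^u(\mu)}$ for all $1\le u\le\infty$ and every finite measure $\mu$ compactly supported in $\mathbb D$.

**Remark**
Some loss in (2.3) is necessary. Take $m+1$ points $a_j$ whose mutual hyperbolic distances tend to infinity. Let $\mathcal F$ consist of the multiples, of norm at most one, of the kernels $k_{a_j}(z)=(1-\bar a_jz)^{-1}$. It is shift-stable because $T_{\bar B}k_a=\overline{B(a)}k_a$. The normalized kernels become orthonormal, so $d_n^2\to1-n/(m+1)$. Each $B\in\mathcal B_m$ has all its zeros far from some $a_j$, so $E_m\to1$. The factor in (2.3) must thus be at least $\sqrt{(m+1)/(m-n+1)}$. We do not determine its exact order when $m/n\to1$.

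We now let the poles depend on the function. A function that is hard to approximate rationally has a large orbit.

**Theorem 2.10**
There is an absolute constant $c_0>0$ with the following property. If $0<r\le R_n(f)$, then $\mathcal O(f)$ contains $M\ge2$ functions of norm $r$, at mutual distances at least $r/10$, with $\log M\ge c_0(n+1)$.

*Proof*
The map $u(p)=T_{\bar B_p}f/\|T_{\bar B_p}f\|$ is odd and continuous on $\mathbb S^{2n+1}$. Put $\varepsilon=1/10$. Let $u_1,\dots,u_M$ be a maximal subset of its image with mutual distances at least $\varepsilon$. Then $M\ge2$ and $ru_i\in\mathcal O(f)$.

By the Johnson–Lindenstrauss lemma [18], there are $x_1,\dots,x_M\in\mathbb R^d$, with $d\le C\log M$, such that
$$\tfrac12\|u_i-u_j\|\le|x_i-x_j|\le2\|u_i-u_j\|.$$
Let $\Psi(p)$ be the average of the $x_i$ with weights proportional to $(\varepsilon-\|u(p)-u_i\|)_+$. By maximality, $\Psi$ is well defined and continuous. If $i$ has positive weight at $p$, then $|\Psi(p)-x_i|\le4\varepsilon$.

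Suppose that $d\le2n+1$. The Borsuk–Ulam theorem gives $p$ with $\Psi(p)=\Psi(-p)$. Choose $i$ and $j$ with positive weights at $p$ and $-p$, respectively. Then
$$1-\varepsilon\le\tfrac12\|u_i-u_j\|\le|x_i-x_j|\le8\varepsilon,$$
which is false. Hence $C\log M\ge2n+2$. □

## 3. Takenaka–Malmquist estimators

Every real $q\in L^2(\mathbb T)$ with $\int q=1$ has a unique representation
$$q=q_f:=1+2\operatorname{Re}(zf),\qquad f\in H^2,$$
and $\|q_f-q_g\|^2=2\|f-g\|^2$. We consider two models, in each of which the data provide estimates $Y(h)$ of $\int hq$.

- **(D)** We observe independent $X_1,\dots,X_N\in\mathbb T$ with density $q$, and $Y(h)=N^{-1}\sum_jh(X_j)$.
- **(W)** We observe $Y(h)=\int hq+N^{-1/2}W(h)$, where $W$ is standard real Gaussian white noise. This is the usual idealization of the regression model simulated in [4].

For $B=\tau_{a_1}\cdots\tau_{a_n}$, the TM estimator is
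$$\hat q_B=1+2\operatorname{Re}\Big(z\sum_{k=1}^n\hat c_ke_k\Big),\qquad\hat c_k=Y(\overline{ze_k}).\tag{3.1}$$
This is the estimator of [4] with $a_0=0$, written with conjugated atoms in the coefficients. Since $\mathbb E\hat c_k=\langle f,e_k\rangle$,
$$\mathbb E\|\hat q_B-q_f\|^2=2\|T_{\bar B}f\|^2+2\sum_{k=1}^n\operatorname{Var}\hat c_k .\tag{3.2}$$
Each variance equals $1/N$ in (W) and is at most $\|q\|_\infty/N$ in (D).

**Standing assumptions.** The class $\mathcal F$ is shift-stable. In (W), we put $\mathcal Q=\{q_f:f\in\mathcal F\}$ and $L=1$. In (D), we assume $\|f\|_\infty\le L$ on $\mathcal F$ for some $L\ge1$, and put $\mathcal Q=\{q_f:f\in\mathcal F,\ q_f\ge0\}$. The constants $c_L,C_L$ depend only on $L$, so they are absolute in (W).

The minimax risk is
$$\mathcal M_N(\mathcal F)=\inf_{\tilde q}\sup_{q\in\mathcal Q}\mathbb E\|\tilde q-q\|^2 .$$
We write $\mathcal M_N^{\rm lin}(\mathcal F)$ for the infimum over *linear* estimators $\tilde q(x)=h_0(x)+Y(\mathcal K(x,\cdot))$, where $h_0\in L^2(\mathbb T)$ and $\mathcal K\in L^2(\mathbb T^2)$ are real and not random.

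### 3.1. Optimality properties of Takenaka–Malmquist estimators

The first two theorems concern poles that do not depend on the data.

**Theorem 3.1**
Under the standing assumptions, there is a sequence $a_1,a_2,\ldots$, depending only on $\mathcal F$, such that for every $N$, with $B_n=\tau_{a_1}\cdots\tau_{a_n}$,
$$\inf_{n\ge0}\ \sup_{q\in\mathcal Q}\mathbb E\|\hat q_{B_n}-q\|^2\le C_L\,\mathcal M_N^{\rm lin}(\mathcal F).$$

**Theorem 3.2**
In (W), let $\mathcal F$ be convex and shift-stable, with $0<d_n=d_n(\mathcal F)<\infty$ for all $n\ge0$. Suppose that $n^2d_{\lceil(1+\varepsilon)n\rceil}/d_n\to0$ for every $\varepsilon>0$. Let $n_N$ be the largest $n$ with $d_n\ge n^2/\sqrt N$. Then, as $N\to\infty$,
$$\inf_B\sup_{q\in\mathcal Q}\mathbb E\|\hat q_B-q\|^2\sim\mathcal M_N(\mathcal F)\sim\frac{2n_N}N .$$

Next, put
$$\Delta_N(f)=\min_{n\ge0}\{R_n(f)^2+n/N\}.$$
By (3.2), $2\Delta_N(f)$ is the risk in (W) of an oracle who knows the best poles for $f$. The following theorem shows that no method can essentially beat this oracle on the orbit of $f$.

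**Theorem 3.3**
Under the standing assumptions, for every $f\in\mathcal F$ and every $N$,
$$c_L\Delta_N(f)\le\mathcal M_N(\mathcal O(f))\le C_L\Delta_N(f).$$
In particular, $\sup_{f\in\mathcal F}\Delta_N(f)\le C_L\mathcal M_N(\mathcal F)$.

It follows that any estimator can be replaced by one of the form (3.1).

**Theorem 3.4**
Let $\tilde q$ be any estimator. There is a Blaschke product $\hat B$, determined by $\tilde q$ and the data alone, such that for every $\mathcal F$ satisfying the standing assumptions,
$$\sup_{q\in\mathcal Q}\mathbb E\Big(\|\hat q_{\hat B}-q\|^2+\frac{\deg\hat B}N\Big)\le C_L\sup_{q\in\mathcal Q}\mathbb E\|\tilde q-q\|^2 .$$
In particular, a TM estimator with data-driven poles attains $\mathcal M_N(\mathcal F)$ up to a factor $C_L$.

In the proofs, we put $t=1/(4L)$. Then $q_{tf}\in\mathcal Q$ for all $f\in\mathcal F$. In (D), we have $1/2\le q_{tf}\le3/2$, and every $q\in\mathcal Q$ is at most $3L$.

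**Proof of Theorem 3.1**

Take the sequence of Corollary 2.9(2). Consider a linear estimator with worst-case risk $\rho<\infty$. Let $A$ be the integral operator with kernel $\mathcal K$, restricted to the space $L_0^2$ of real functions with mean zero.

The function $1$ belongs to $\mathcal Q$. In either model, the integrated variance at $q=1$ is at least $\|A\|_{HS}^2/N$. Thus $\|A\|_{HS}^2\le N\rho$. Subtracting the biases at $q$ and at $1$ gives
$$\|(I-A)(q-1)\|\le2\sqrt\rho,\qquad q\in\mathcal Q,$$
where $I$ is the inclusion of $L_0^2$ in $L^2$.

Let $U\subset L^2_0$ be the spectral subspace of $(I-A)^*(I-A)$ for $[0,1/4]$. On $U$ we have $\|Au\|\ge\|u\|/2$, so $n:=\dim_{\mathbb R}U\le4N\rho$. For all $u\in L_0^2$ we have $\operatorname{dist}(u,U)\le2\|(I-A)u\|$.

Let $V$ be the complex span of $\{g:q_g-1\in U\}$. Then $\dim V\le n$. Taking $u=q_{tf}-1$ shows that
$$\sqrt2\,t\operatorname{dist}(f,V)\le4\sqrt\rho,\qquad f\in\mathcal F.$$
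Hence $d_n(\mathcal F)^2\le128L^2\rho$. By (3.2) and Corollary 2.9(2), the risk of $\hat q_{B_{8n}}$ on $\mathcal Q$ is at most
$$200\kappa^2d_n(\mathcal F)^2+48Ln/N\le CL^2\rho .\qquad\square$$

**Proof of Theorem 3.2**

Write $n=n_N$, which tends to infinity. Choose $f_0,\dots,f_n\in\mathcal F$ whose volume, the square root of their Gram determinant, is at least half its supremum. Each $f_i$ is at distance at least $d_n/2$ from the span of the others. Otherwise, replacing it would more than double the volume.

Consequently, the coefficients of $g=\sum_i\gamma_if_i$ satisfy $|\gamma_i|\le2\|g\|/d_n$. Since $\mathcal F$ is absolutely convex, it contains the ball of radius $d_n/(2n+2)$ in this span. Thus $\mathcal Q$ contains a cube of real dimension $2n+2$ and half-side at least $c\sqrt{n/N}$.

The minimax risk over a cube is the sum of the risks of its one-dimensional bounded normal mean problems. Each is asymptotic to the noise variance when the ratio of half-side to standard deviation tends to infinity [6]. Hence $\mathcal M_N(\mathcal F)\ge(2-o(1))n/N$.

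For the upper bound, put $n'=\lceil(1+\varepsilon)(n+1)\rceil$ and $m=\lceil(1+\varepsilon)n'\rceil$. Since $d_{n+1}<(n+1)^2/\sqrt N$, the hypothesis gives $d_{n'}=o(N^{-1/2})$. Corollary 2.9(1) gives $E_m(\mathcal F)=o(N^{-1/2})$. By (3.2), some TM estimator has worst-case risk at most $(2(1+\varepsilon)^2+o(1))n/N$. Let $\varepsilon\to0$. □

**Proof of Theorem 3.3**

For $g\in\mathcal O(f)$, commutativity gives $\|T_{\bar B}g\|\le\|T_{\bar B}f\|$. The upper bound follows from (3.2), using the best poles for $f$.

For the lower bound, suppose that $g_1,\dots,g_M$, with $M\ge2$, satisfy
$$\|g_i\|=r,\qquad\|g_i-g_j\|\ge r/10\quad(i\ne j),\qquad32Nr^2\le\log M,\tag{3.3}$$
and, in (D), also $\|g_i\|_\infty\le1/4$. In either model, the Kullback–Leibler divergences between the corresponding laws are at most
$$2N\|q_{g_i}-q_{g_j}\|^2\le16Nr^2\le\tfrac12\log M .$$
By Birgé's form of Fano's lemma [19, Corollary 2.18], every test between these laws errs with probability at least $1/7$ under one of them. Therefore every estimator has risk at least $cr^2$ at some $q_{g_i}$.

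Apply Theorem 2.10 to $tf$, with $r^2=\min\{R_n(tf)^2,\ c_0(n+1)/(32N)\}$ whenever this is positive. We obtain
$$\min\{R_n(f)^2,(n+1)/N\}\le C_L\mathcal M_N(\mathcal O(f))\qquad(n\ge0).\tag{3.4}$$
Let $n$ be the least integer with $R_n(f)^2\le(n+1)/N$. Then (3.4) bounds $R_n(f)^2$. If $n\ge1$, then (3.4) at $n-1$ bounds $n/N$. Adding these bounds proves the theorem. □

**Proof of Theorem 3.4**

Let $\mathcal B'$ be the countable set of products $\tau_{a_1}\cdots\tau_{a_n}$, $n\ge0$, whose zeros have rational coordinates. Fix an enumeration and put
$$\operatorname{crit}(B)=\|\hat q_B-\tilde q\|^2+\deg B/N .\tag{3.5}$$
Let $\hat B$ be the first element whose criterion is at most twice the infimum. It exists, because an infimum of zero is attained at $B=1$, and it is measurable. For every $B\in\mathcal B'$,
$$\begin{aligned}\|\hat q_{\hat B}-q\|^2+\deg\hat B/N&\le2\operatorname{crit}(\hat B)+2\|\tilde q-q\|^2\\&\le8\|\hat q_B-q\|^2+4\deg B/N+10\|\tilde q-q\|^2 .\end{aligned}$$
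Take expectations at $q=q_f$, and then the infimum over $B$. By (3.2) and continuity in the zeros, the result is at most
$$C_L\Delta_N(f)+10\,\mathbb E\|\tilde q-q\|^2.$$
Theorem 3.3 bounds $\Delta_N(f)$ by $C_L$ times the worst-case risk of $\tilde q$. □

### 3.2. One rule for adaptive choice of parameters

In model (D), a single pilot serves all classes with a given bound $L$. It is a penalized version of the maximal coefficient principle in [4], with all poles chosen together. Let $N\ge3$ and $\lambda=C_0L(\log N)/N$, where $C_0$ is a sufficiently large absolute constant.

**Step 1.** Put $d=\lfloor N/\log N\rfloor$ and $y(z)=\sum_{k<d}\big(N^{-1}\sum_j\bar X_j^{k+1}\big)z^k$.

**Step 2.** Choose the first $B^*\in\mathcal B'$ for which $\|P_{B^*}y\|^2-\lambda\deg B^*$ is within $\lambda$ of its supremum. Put $g^*=P_{B^*}y$.

**Step 3.** Choose $\hat B$ by (3.5), with $\tilde q=q_{g^*}$.

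**Theorem 3.5**
In (D), for every shift-stable $\mathcal F$ bounded by $L$ in $H^\infty$, this rule satisfies
$$\sup_{q\in\mathcal Q}\mathbb E\|\hat q_{\hat B}-q\|^2\le C_L\log N\,\big(\mathcal M_N(\mathcal F)+1/N\big).$$
The logarithm is necessary. For all large $N$, every estimator has worst-case risk at least $c(\log N)/N$ on some shift-stable class with $L=1$ and $\mathcal M_N(\mathcal F)\le6/N$.

*Proof*
We follow the standard penalized least squares argument [19], using A. Pekarskii's Bernstein inequality [20]. For a rational function $h$ of degree at most $s\ge1$ without poles in $\overline{\mathbb D}$, that inequality gives
$$\int_{\mathbb D}|h'|(1-|z|)^{-1/2}\,dA\le C\sqrt s\,\|h\| .$$
Let $f_d$ be the Taylor polynomial of $f$ of degree less than $d$. Put $\xi=y-f_d$ and $\|\xi\|_*=\sup_{a\in\mathbb D}\sqrt{1-|a|^2}\,|\xi(a)|$. Since $\langle\xi,h\rangle=\pi^{-1}\int_{\mathbb D}\xi\,\overline{(zh)'}\,dA$, we obtain
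$$|\langle\xi,h\rangle|\le C_1\sqrt{\deg\Theta}\,\|\xi\|_*\|h\|,\qquad h\in K_\Theta .\tag{3.6}$$

For fixed $a$, $\sqrt{1-|a|^2}\,\xi(a)$ is an average of $N$ independent centered variables, bounded by $2\sqrt d$ and of variance at most $3L$. As a function of $a$, it is $\frac12$-Hölder with constant at most $CN^2$. Apply Bernstein's probability inequality on a net of mesh $N^{-6}$. For large $C_0$, the event $4C_1^2\|\xi\|_*^2\le\lambda$ has probability at least $1-N^{-2}$.

Let $B$ attain $R_n(f)$, and put $g=P_Bf$ and $n^*=\deg B^*$. Step 2 and continuity in the zeros imply
$$\|f_d-g^*\|^2+\lambda n^*\le\|f_d-g\|^2+\lambda(n+1)+2|\langle\xi,g^*-g\rangle| .$$
Since $g^*-g\in K_{BB^*}$, (3.6) bounds the last term on our event by $\frac14\|g^*-g\|^2+\lambda(n+n^*)$. Hence
$$\|f_d-g^*\|^2\le3\|f_d-g\|^2+\lambda(4n+2).\tag{3.7}$$

To control the truncation, note that $\|(I-P_B)S^{*k}f\|\le R_n(f)$ and
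$$\sum_{k\ge0}\|P_BS^{*k}f\|^2=\sum_{i\le\deg B}\|T_{\bar e_i}f\|^2\le nL^2 .$$
It follows that
$$\|f-f_d\|^2\le\frac1d\sum_{k<d}\|S^{*k}f\|^2\le R_n(f)^2+\frac{nL^2}d .\tag{3.8}$$
Outside our event we use $\|g^*\|^2\le\|y\|^2\le N$. Together, (3.7) and (3.8) give
$$\mathbb E\|g^*-f\|^2\le C_L\log N\,\big(\Delta_N(f)+1/N\big).$$
Theorems 3.3 and 3.4 complete the upper bound.

For necessity, let $\mathcal F_a=\{\zeta k_a:\zeta\in\mathbb C,\ \|\zeta k_a\|_\infty\le1\}$. This class is shift-stable, and (3.2) with $B=\tau_a$ gives $\mathcal M_N(\mathcal F_a)\le6/N$. Put
$$M=\lfloor N^{1/4}\rfloor,\qquad a_j=(1-N^{-1/2})e^{2\pi ij/M},\qquad g_j=\Big(\frac{\log M}{32N}\Big)^{1/2}\frac{k_{a_j}}{\|k_{a_j}\|}.$$
Distinct normalized kernels have inner products $O(N^{-1/4})$, and $\|g_j\|_\infty\to0$. Thus (3.3) holds for large $N$, and every estimator has risk at least $c(\log N)/N$ at some $q_{g_j}$. □

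## 4. Examples and comparison

Unions, intersections, sums and convex hulls of shift-stable classes are shift-stable. The following examples can therefore be combined freely.

**Ellipsoids.** If $0<w_0\le w_1\le\cdots$, then $S^*$ contracts the Hilbert norm $(\sum_kw_k|\hat f(k)|^2)^{1/2}$. By von Neumann's inequality, so does each $T_{\bar B}$. Its balls are shift-stable, and are bounded in $H^\infty$ when $\sum_k1/w_k<\infty$. They include Sobolev, Gevrey and analytic classes.

**Besov and variable smoothness classes.** Let $\mathcal N(h)$ be a norm that depends monotonically on $|h|$ in $\mathbb D$. The set of $f\in H^2$ with $|\langle f,h\rangle|\le\mathcal N(h)$ for all $h\in A(\mathbb D)$ is shift-stable. For $s>0$ and $1\le p,u\le\infty$, take
$$\mathcal N(h)=\big\|(1-r)^s\|h(r\,\cdot)\|_{p'}\big\|_{L^{u'}(dr/(1-r))},$$
where primes denote conjugate exponents. By the usual duality, this gives the part in $H^2$ of the unit ball of $B^s_{p,u}$, in an equivalent norm. It is bounded in $H^\infty$ if $s>1/p$. Weights that depend on the angle give smoothness that varies along the circle.

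In (W), for $s>1/p$ and $p<2$, the linear and unrestricted minimax rates are known [21]. Our theorems transfer them to the TM estimator. The best fixed poles give $N^{-2s'/(2s'+1)}$, where $s'=s-1/p+1/2$. Data-driven poles give the faster rate $N^{-2s/(2s+1)}$.

**Mixtures of kernels.** For compact $E\subset\mathbb D$, let $\mathcal F_E$ consist of the functions $\int_Ek_a\,d\nu(a)$, where $\nu$ is a complex measure of total variation at most one. This class is convex and shift-stable. By submultiplicativity, the limit
$$\theta_E=\lim_n\Big(\min_{B\in\mathcal B_n}\max_E|B|\Big)^{1/n}<1$$
exists, and Corollary 2.9(1) shows that $d_n(\mathcal F_E)^{1/n}\to\theta_E$. If $\theta_E>0$, Theorem 3.2 gives, in (W),
$$\mathcal M_N(\mathcal F_E)\sim\frac{\log N}{N\log(1/\theta_E)}.$$
Fixed poles attain this constant, whatever the shape of $E$.

**Jumps.** If $q_f$ is a step function, as in the Blocks example of [4], then $f$ is an integral of kernels $k_a$ along the radii ending at the jumps. Such integrals, over at most $k$ arbitrary radii and with densities bounded by a fixed constant, form a shift-stable class. It is unbounded in $H^\infty$, so our results cover it in (W) only. They compare estimators on this whole class, which contains more than step functions.

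## Appendix A: The upper half plane case

The map
$$\mathcal Uf(w)=\frac1{\sqrt\pi\,(w+i)}\,f\Big(\frac{i-w}{i+w}\Big)$$
is unitary from $H^2(\mathbb D)$ onto $H^2(\mathbb C^+)$. It intertwines multiplication by corresponding Blaschke products, and hence their adjoints. It therefore preserves TM spaces, orbits and shift-stability. Theorem 2.8, Corollary 2.9 and Theorem 2.10 hold on $\mathbb C^+$ with the same constants.

The map $q_f-1\mapsto2\operatorname{Re}\mathcal Uf$ is an isometry from $L_0^2$ onto the real space $L^2(\mathbb R)$, so it preserves white noise. The remaining observation $Y(1)$ is independent of the others and carries no information about $f$. Thus Theorems 3.1–3.4 hold for white noise on the line, with no assumption on the support.

For densities, the substitution $z=(i-x)/(i+x)$ sends a density $p$ on $\mathbb R$ to $q(z)=\pi(1+x^2)p(x)$. The results for (D) apply to the transformed classes, with the weighted loss $\pi\int_{\mathbb R}|\hat p-p|^2(1+x^2)\,dx$.

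## References

1. Rosenblatt M. Remarks on some nonparametric estimates of a density function. *Annals of Mathematical Statistics* 1956; **27**:832–837.
2. Parzen E. On estimation of a probability density function and mode. *Annals of Mathematical Statistics* 1962; **33**:1065–1076.
3. Donoho DL, Johnstone IM, Kerkyacharian G, Picard D. Density estimation by wavelet thresholding. *Annals of Statistics* 1996; **24**:508–539.
4. Chen Q, Qian T, Li Y, Mai W, Zhang X. Adaptive Fourier tester for statistical estimation. *Mathematical Methods in the Applied Sciences* 2016. DOI: 10.1002/mma.3795.
5. Qian T, Wang YB. Adaptive Fourier series—a variation of greedy algorithm. *Advances in Computational Mathematics* 2011; **34**:279–293.
6. Donoho DL, Liu RC, MacGibbon B. Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 1990; **18**:1416–1437.
7. Donoho DL. Unconditional bases are optimal bases for data compression and for statistical estimation. *Applied and Computational Harmonic Analysis* 1993; **1**:100–115.
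8. Adamyan VM, Arov DZ, Krein MG. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik* 1971; **15**:31–73.
9. Treil S, Volberg A. A fixed point approach to Nehari's problem and its applications. *Operator Theory: Advances and Applications* 1994; **71**:165–186.
10. Fisher SD, Micchelli CA. The $n$-width of sets of analytic functions. *Duke Mathematical Journal* 1980; **47**:789–801.
11. Fisher SD, Stessin MI. The $n$-width of the unit ball of $H^q$. *Journal of Approximation Theory* 1991; **67**:347–356.
12. Baratchart L, Seyfert F. An $L^p$ analog to AAK theory for $p\ge2$. *Journal of Functional Analysis* 2002; **191**:52–122.
13. Baratchart L, Chevillard S, Qian T. Minimax principle and lower bounds in $H^2$-rational approximation. *Journal of Approximation Theory* 2016; **206**:17–47.
14. Cohen A, DeVore R, Petrova G, Wojtaszczyk P. Optimal stable nonlinear approximation. *Foundations of Computational Mathematics* 2022; **22**:607–648.
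15. Bourgain J. New Banach space properties of the disc algebra and $H^\infty$. *Acta Mathematica* 1984; **152**:1–48.
16. Peller VV. *Hankel Operators and Their Applications*. Springer: New York, 2003.
17. Forster J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 2002; **65**:612–625.
18. Johnson WB, Lindenstrauss J. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 1984; **26**:189–206.
19. Massart P. *Concentration Inequalities and Model Selection*. Lecture Notes in Mathematics 1896. Springer: Berlin, 2007.
20. Pekarskii AA. Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation. *Mathematics of the USSR-Sbornik* 1985; **52**:557–574.
21. Donoho DL, Johnstone IM. Minimax estimation via wavelet shrinkage. *Annals of Statistics* 1998; **26**:879–921.
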